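# The Cost of Sorting in Wavelet Estimation for Nonequispaced Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Block thresholding attains the minimax rate $n^{-2\alpha/(2\alpha+1)}$ on a uniform random design once the sample has been sorted. We determine how much of the sorting can be saved. The responses have Gaussian errors of known variance and are seen in full. The design is examined only through $T$ adaptive questions, each a comparison of two points or a yes/no question about one point. On the Besov–Hölder classes of Chicken (2001), with $\alpha\ge 1/2$ and $p\ge2$, the minimax mean integrated squared error is of order $N^{-2\alpha/(2\alpha+1)}$, where

$$N=m\,\min\{\log(en/m),\ (\log\log m)^2\},\qquad m=\min\{n,\ T/\log T\}.$$

Thus the full rate requires order $n\log n$ questions, and the best rate with $T\asymp n$ is $(\log n/(n\log\log n))^{2\alpha/(2\alpha+1)}$. A block thresholding estimator that uses only comparisons attains the bound without knowing the class.

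*MSC2020:* Primary 62G08; secondary 62C20, 68Q17.

*Key words and phrases.* Wavelets, nonparametric regression, adaptive, Besov class, sorting, minimax lower bound.

## 1. Introduction

Wavelet estimators are valued because they combine optimal rates, adaptivity and speed. For equispaced data, the term-by-term thresholding of Donoho and Johnstone (1994) runs in linear time and misses the minimax rate by a logarithmic factor. The block rules of Hall, Kerkyacharian and Picard (1999) and Cai (1999) remove this factor on Hölder classes, and Cai's rule also runs in linear time.

Cai and Brown (1999) showed that a sample with a uniform random design may be sorted and then treated as equispaced. For Hölder smoothness $\alpha\ge1/2$ they obtained the rate $(\log n/n)^{2\alpha/(2\alpha+1)}$. Chicken (2001) applied block thresholding to the sorted sample and obtained $n^{-2\alpha/(2\alpha+1)}$ on a larger family of classes, for both uniform and Poisson designs.

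That rate cannot be improved, but one might hope to improve the cost. The estimator uses the design only through its order, and it takes linear time once the order is known. Poisson arrivals are recorded in order. A uniform sample has to be sorted, which takes about $n\log_2 n$ comparisons. The usual lower bound for sorting does not show that these are needed, since an estimator does not have to recover the permutation. It may also use the responses to decide which points are worth examining.

Earlier bounds under information constraints concern different models. The closest is that of Barnes, Han and Özgür (2020), who limit every observation to a fixed number of bits. They show that order $\log n$ bits per observation are needed to estimate a Hölder density at the full rate. In our problem the budget may be spent unevenly, the responses are free, and a question may involve two observations. Liu (2023) finds the minimax rate for a density at a point when two parties hold the two coordinates and exchange messages about their entire samples. Xu et al. (2020) study regression with comparisons of function values, rather than of design points. We know of no earlier minimax rate in terms of the number of comparisons among design points.

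In this paper the rate is found for every sample size and budget, in the model and on the classes described in Section 2. No procedure keeps Chicken's rate with $o(n\log n)$ comparisons. With a linear number of comparisons, the logarithm removed by block thresholding comes back, reduced only by a factor $\log\log n$. Even an unlimited supply of responses increases the effective sample size by only $(\log\log T)^2$.

Several ingredients have precedents.

- Measuring covariates only for extreme responses or residuals is familiar from selective genotyping and two-phase studies (Lander and Botstein, 1989; Tao, Zeng and Lin, 2020). Hadar and Shayevitz (2019) use extreme observations to estimate a correlation with few bits.
- Binning, transforming and then block thresholding follows Brown et al. (2010).
- Resolving a comparison by questions about the separate keys occurs in the analysis of sorting (Fill and Janson, 2012).
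- The product structure of a transcript is standard in communication complexity.

Section 2 gives the model, the estimator and the theorems. Section 3 examines particular budgets, and the proofs are in Section 4.

## 2. Methodology

### 2.1 Wavelets

All regression functions have period one. Fix bounded, compactly supported, orthonormal father and mother wavelets $\phi$ and $\psi$. Assume that $\int\phi=1$ and that $\psi$ has $r$ vanishing moments. Their periodized translates and dilates are $\phi_{jk}$ and $\psi_{jk}$, for $j\ge0$ and $1\le k\le2^j$. We write $\theta_{jk}=\langle f,\psi_{jk}\rangle$.

Throughout, $\gamma$ is the standard normal density, $Q$ is its upper tail, $\log$ is the natural logarithm, and

$$\beta=\frac{2\alpha}{2\alpha+1}.$$

### 2.2 Access to the Design

The data are

$$y_i=f(x_i)+\sigma\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$

where the $x_i$ are uniform on $[0,1]$, the $\varepsilon_i$ are standard normal, and all are independent. The noise level $\sigma>0$ is known. After rescaling we take $\sigma=1$.

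A *procedure* is given $y_1,\dots,y_n$ and an independent random seed. It then asks a sequence of questions of two kinds:

- a *comparison*, "is $x_i<x_j$?", with $i\ne j$;
- a *probe*, "is $x_i\in A$?", with $A$ any Borel set.

Probes include reading a binary digit of $x_i$ and comparing $x_i$ with a constant. Each question, the decision to stop, and the final estimate $\hat f$ may be any measurable functions of the responses, the seed and the previous answers. No other computation is charged.

For a sample size $n\ge16$ and a budget $T\ge100$, define

$$m=\min\Big\{n,\frac{T}{\log T}\Big\},\qquad \kappa=\min\Big\{\log\frac{en}{m},\ (\log\log m)^2\Big\},\qquad N=m\kappa. \tag{2}$$

Then $m\ge16$, $1\le\kappa\le\log m$ and $m\le N\le n$. Moreover,

$$T\ge m\log m,\qquad\text{and}\qquad T\le 2m\log m\ \text{ if } m<n. \tag{3}$$

### 2.3 The Estimator

Let $L=2^{j_0}$ and $B=2^J$ be the powers of two satisfying

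$$\log m\le L<2\log m,\qquad \sqrt N\le B<2\sqrt N .$$

Put $D=B/L$, $s=\lfloor N/(100L)\rfloor$ and $s'=\lfloor m/(100B)\rfloor$. If $s'=0$ or $D<2$, set $\hat f=0$. This occurs only when $m$ is below an absolute constant. Otherwise carry out the following steps. The first three use disjoint, consecutive groups of observations.

**Step 1: a grid.** Take $Ls-1$ design points. By repeatedly splitting at the median, find those of ranks $s,2s,\dots,(L-1)s$. They divide $[0,1]$ into $L$ *cells*, each containing $s-1$ of the other points.

In each cell, sort the $Ds'-1$ points of smallest index. This is possible because $Ds'\le s$. Those of ranks $s',2s',\dots,(D-1)s'$ divide the cell into $D$ *bins*.

Write $0=t_0<t_1<\dots<t_B=1$ for the endpoints of the bins. The interior endpoints are design points, so a new point can be placed in its cell or bin by binary search.

**Step 2: a pilot.** Place $\lfloor m/100\rfloor$ new points in their cells. Let $\bar y_l$ be the mean response in cell $l$, or zero if the cell is empty. Put

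$$\hat M=1+\max_l|\bar y_l|,\qquad u=\frac{\sqrt\kappa}{8\hat M},\qquad \bar u=1+u .$$

**Step 3: extreme residuals.** Take $n_3=\lfloor m/(100Q(u))\rfloor$ new observations. Discard those with $|y_i|\le u-\hat M$ without asking any question. Place each remaining point in its cell $l$, and *keep* it if $|y_i-\bar y_l|>u$. Place the kept points in their bins. The initial screening never discards a point that would have been kept.

Let $\nu_b$ be the number of kept points in bin $b$, and let $\hat\pi_b$ be the fraction of them with $y_i>\bar y_l$, where $l$ is the cell containing $b$. Set $\hat\pi_b=1/2$ if $\nu_b=0$. Define the increasing function

$$H(d)=\frac{Q(u-d)}{Q(u-d)+Q(u+d)} .$$

Let $\Psi$ be the inverse of $H$ restricted to $[-2/\bar u,2/\bar u]$, extended continuously to $[0,1]$ by constants. Put

$$z_b=\bar y_l+\Psi(\hat\pi_b).$$

**Step 4: block thresholding.** Treat $z_1,\dots,z_B$ as equispaced, and compute the discrete wavelet transform of $B^{-1/2}z$ down to level $j_0$. Leave the $L$ father coefficients unchanged. At each level $j_0\le j<J$, divide the mother coefficients into blocks $I$ of length $L$ and apply the James–Stein rule

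$$\hat\theta_I=\Big(1-\frac{\tau^2}{\|\tilde\theta_I\|^2}\Big)_+\tilde\theta_I,\qquad \tau^2=\frac{\lambda L}{\bar u^2m}.$$

Here $\lambda$ is an absolute constant fixed in the proof. The estimate $\hat f$ is the resulting wavelet series, truncated to the range $[-\log m,\log m]$. If these steps would need more than $T$ comparisons, stop before exceeding the budget and set $\hat f=0$.

We can now state the results. The class $F^\alpha_{p,q}(M)$ is defined in Section 2.4. The constants may depend on $\alpha$, $M$, $\sigma$ and the wavelets, but not on $n$ or $T$.

**Theorem 1** *Let $1/2\le\alpha<r$, $1\le p,q\le\infty$ and $M>0$. There is $c>0$ such that the following holds for all $n\ge16$ and $T\ge100$. If a procedure in model (1) asks at most $T$ comparisons and probes in expectation under each $f\in F^\alpha_{p,q}(M)$, then*

$$\sup_{f\in F^\alpha_{p,q}(M)}E\|\hat f-f\|_2^2\ \ge\ c\,N^{-\frac{2\alpha}{2\alpha+1}} .$$

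**Theorem 2** *Let $1/2\le\alpha<r$, $2\le p\le\infty$, $1\le q\le\infty$ and $M>0$. The estimator above does not depend on $\alpha,p,q$ or $M$. It uses no probes and never makes more than $T$ comparisons. For all $n\ge16$ and $T\ge100$,*

$$\sup_{f\in F^\alpha_{p,q}(M)}E\|\hat f-f\|_2^2\ \le\ C\,N^{-\frac{2\alpha}{2\alpha+1}} .$$

Let $R(n,T)$ be the minimax risk over $F^\alpha_{p,q}(M)$ among procedures asking at most $T$ questions. Under the conditions of Theorem 2, we have $R(n,T)\asymp N^{-\beta}$, whether or not probes are allowed. Two consequences follow.

**Corollary 1** *Under the conditions of Theorem 2, $R(n,T_n)=O(n^{-2\alpha/(2\alpha+1)})$ if and only if $\liminf T_n/(n\log n)>0$.*

**Corollary 2** *Under the conditions of Theorem 2, if $T_n\asymp n$, then*

$$R(n,T_n)\asymp\Big(\frac{\log n}{n\log\log n}\Big)^{\frac{2\alpha}{2\alpha+1}} .$$

### 2.4 Function Spaces

We use the sequence form of the Besov norm. The ball $B^\alpha_{p,q}(M)$ consists of the functions with

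$$\Big|\int_0^1f\Big|+\Big\|\big(2^{j(\alpha+1/2-1/p)}\|\theta_{j\cdot}\|_p\big)_{j\ge0}\Big\|_{\ell^q}\le M .$$

The Hölder ball $\Lambda^\beta(M)$ consists of the periodic functions with $\|f\|_\infty\le M$ and $|f(x)-f(x')|\le M|x-x'|^\beta$ for all real $x,x'$. As in Chicken (2001),

$$F^\alpha_{p,q}(M)=B^\alpha_{p,q}(M)\cap\Lambda^{\beta}(M).$$

For $\alpha\ge1/2$ we have $1/2\le\beta<1$ and $\beta\le\alpha$. For $p\ge2$, Hölder's inequality gives

$$\sum_k\theta_{jk}^2\le M^22^{-2j\alpha}. \tag{4}$$

## 3. Particular Budgets

Table 1 evaluates (2) in several cases. The middle column is the order of the largest subsample that can be sorted within the budget. Applying Chicken's estimator to such a subsample gives the rate $m^{-\beta}$.

| Budget $T$ | Order of $m$ | Order of $N$ |
|---|---|---|
| $n\log n$ or more | $n$ | $n$ |
| $n\log n/\log\log n$ | $n/\log\log n$ | $n\log\log\log n/\log\log n$ |
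| $n$ | $n/\log n$ | $n\log\log n/\log n$ |
| at most $n^{\rho}$, with $\rho<1$ fixed | $T/\log T$ | $T(\log\log T)^2/\log T$ |

Table 1: Effective sample sizes. The minimax risk is of order $N^{-2\alpha/(2\alpha+1)}$.

The terms in (2) have the following informal explanation. A point is useful once it has been located to polynomial accuracy. This costs order $\log m$ questions, so order $m$ points can be used. A point with a residual of size $u$ carries about $u^2$ times the usual information. Two things limit $u$.

1. *Supply.* There must be $m$ such residuals among the $n$ observations. This requires $u^2\lesssim\log(en/m)$.
2. *Search.* Large responses come mostly from where $f$ is largest. Finding one large residual elsewhere may require inspecting $e^{cu}$ candidates. This is affordable only when $u\lesssim\log\log m$.

The restriction on the questions matters. With yes/no questions about the whole design, one could ask directly for the digits of the empirical wavelet coefficients. Also, a machine with a unit-cost floor operation can bucket sort a uniform sample in linear expected time. Theorem 1 counts comparisons and bits read, and is not a running-time bound for such a machine. It does not apply to Poisson arrivals that are supplied in order.

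The constants in Section 2.3 were chosen to simplify the proof, and no simulations are reported.

## 4. Proof

We begin with three lemmas for the upper bound. In these lemmas $c$ and $C$ are absolute constants, and $m$ is large.

**Lemma 1** *The grid of Step 1 satisfies $E(t_b-b/B)^2\le C/N$ for every $b$. With probability $1-O(m^{-2})$, every bin has length between $1/(2B)$ and $2/B$.*

Proof: An interior cell endpoint $t_{lD}$ is Beta$(ls,(L-l)s)$, with mean $l/L$ and variance at most $1/(4Ls)\le C/N$. The length $\Delta_l=t_{(l+1)D}-t_{lD}$ is Beta$(s,(L-1)s)$, so $E\Delta_l^2\le2/L^2$.

Given the cell endpoints and the cell to which each index belongs, the other points are independent and uniform on their cells. Hence, for $0<d<D$,

$$t_{lD+d}=\Big(1-\frac dD\Big)t_{lD}+\frac dD\,t_{(l+1)D}+\Delta_l\Big(W-\frac dD\Big),$$

where $W$ is Beta$(ds',(D-d)s')$ and independent of the cell endpoints. The last term has second moment at most

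$$\frac{2}{L^2}\cdot\frac1{4Ds'}\le\frac{C}{Lm}\le\frac CN,$$

because $L\ge\kappa$. This proves the first claim.

A bin length is the product of a Beta$(s,(L-1)s)$ variable and a Beta$(s',(D-1)s')$ variable. By the binomial Chernoff bound, each is within a factor $\sqrt2$ of its mean except with probability $Ce^{-cs'}$. Since $s'\ge c\sqrt{m/\kappa}$, a union bound completes the proof. ∎

The normal hazard rate $h=\gamma/Q$ satisfies $0<h'<1$ (Sampford, 1953). Also $h(z)>z$ and $h(0)=\sqrt{2/\pi}$. Therefore $(1+z)/3\le h(z)\le1+z$ for $z\ge0$. Integrating $(\log Q)'=-h$ shows that, for $u,w\ge0$ and $|d|\le1/\bar u$,

$$Q(u)\ge\tfrac14e^{-u^2},\qquad Q(u-w)\le e^{w\bar u}Q(u),\qquad e^{-2}\le\frac{Q(u+d)}{Q(u)}\le e^2. \tag{5}$$

**Lemma 2** *There is an absolute constant $C_1$ with the following property. Let $u\ge0$, $|d|\le1/\bar u$ and $\nu\ge1$, and let $\nu\hat\pi$ be Binomial$(\nu,H(d))$. Then, for all real $t$,*

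$$|E\Psi(\hat\pi)-d|\le\frac{C_1}{\bar u\nu},\qquad E\,e^{t(\Psi(\hat\pi)-E\Psi(\hat\pi))}\le\exp\Big(\frac{C_1t^2}{2\bar u^2\nu}\Big).$$

Proof: Write $H=1/(1+e^{-G})$, where $G(e)=\log Q(u-e)-\log Q(u+e)$. Then $G(0)=0$ and $G'(e)=h(u-e)+h(u+e)$. On $[-2/\bar u,2/\bar u]$ we have

$$\bar u/3\le G'\le6\bar u,\qquad |G''|\le1,\qquad |G|\le12 .$$

Thus $c\bar u\le H'\le C\bar u$ and $|H''|\le C\bar u^2$ on this interval. It follows that $\Psi$ is $C/\bar u$-Lipschitz on $[0,1]$, and that $|\Psi''|\le C/\bar u$ on the interior of the image of the interval under $H$.

The point $\pi=H(d)$ is at distance at least $c$ from the ends of that image. Consequently

$$|\Psi(x)-d-\Psi'(\pi)(x-\pi)|\le C(x-\pi)^2/\bar u\qquad\text{for all }x\in[0,1].$$

Taking expectations gives the first claim.

Changing one of the $\nu$ trials changes $\Psi(\hat\pi)$ by at most $C/(\bar u\nu)$. The second claim is then the moment generating function form of the bounded differences inequality (McDiarmid, 1989). ∎

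**Lemma 3** *Let $\tilde\theta=\theta+\zeta+\eta$ with $\|\eta\|\le\tau/2$, and let $\hat\theta=(1-\tau^2/\|\tilde\theta\|^2)_+\tilde\theta$. Then*

$$\|\hat\theta-\theta\|\le3\min\{\|\theta\|,\tau\}+4\|\zeta\| .$$

Proof: Put $\theta'=\theta+\zeta$. If $\|\theta'\|\le\tau/2$, then $\hat\theta=0$. In every case $\|\hat\theta-\tilde\theta\|\le\tau$, so $\|\hat\theta-\theta'\|\le3\tau/2$. Together these give $\|\hat\theta-\theta'\|\le3\min\{\|\theta'\|,\tau\}$. Now apply the triangle inequality. ∎

**Proof of theorem 2.** From here on, constants may depend on the quantities allowed in the theorem. The loss never exceeds $(M+\log m)^2$. We may therefore assume that $m$ is large, and events of probability $O(m^{-2})$ contribute only $O(1/N)$ to the risk. We analyze the steps without the stopping rule and show that they exceed the budget only on such an event.

There are enough observations. Indeed, (5) and $u^2\le\kappa\le\log(en/m)$ give $n_3\le4en/100$, while Steps 1 and 2 together use at most $2n/100$.

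*The pilot.* Suppose the bin lengths are as in Lemma 1. Every cell then has length between $1/(2L)$ and $2/L$. Except with probability $O(m^{-2})$, every cell receives at least $cm/L$ points in Step 2, and the mean of their errors is at most $(\log m)^{-1/2}$ in absolute value. The oscillation of $f$ on a cell is at most $M(2/L)^{1/2}$. Hence, for $x$ in the closure of cell $l$,

$$|f(x)-\bar y_l|\le\frac{2M+1}{\sqrt{\log m}}\le\frac1{1+\log\log m}\le\frac1{\bar u}. \tag{6}$$

In particular,

$$\|f\|_\infty\le\hat M\le M+2,\qquad \bar u^2m\ge\frac{N}{64(M+2)^2}. \tag{7}$$

*The counts.* Condition on Steps 1 and 2, and assume the bin lengths of Lemma 1 and (6). Write $d(x)=f(x)-\bar y_l$ on cell $l$. The observations of Step 3 are independent. Each is kept and lies in bin $b$ with probability

$$\int_{t_{b-1}}^{t_b}\big[Q(u-d(x))+Q(u+d(x))\big]\,dx .$$

By (5), $E\nu_b\ge e^{-2}(m/100-1)/B$ and $E\sum_b\nu_b\le2e^2m/100$. Chernoff bounds show that, except with probability $O(m^{-2})$,

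$$\min_b\nu_b\ge\frac m{1000B},\qquad\sum_b\nu_b\le\frac m4. \tag{8}$$

By (5) and (7), the expected number of points that pass the initial screening is at most

$$2n_3Q(u-2\hat M)\le m\,e^{2\hat M\bar u}=m\,e^{2\hat M}e^{\sqrt\kappa/4}\le Cm(\log m)^{1/4}.$$

The actual number is at most twice the last bound, except with probability $O(m^{-2})$.

*The budget.* A median can be found with a linear number of comparisons (Blum et al., 1973). The cells therefore cost $O(N\log L)$ comparisons. Sorting within the cells costs at most $(m/100)\log_2m$. Placing points in cells in Steps 2 and 3 costs $O(m(\log m)^{1/4}\log L)$. Placing the kept points in bins costs at most $(m/4)\log_2m$.

The total is at most $0.26\,m\log_2m+o(m\log m)$. By (3), this is less than $T$ for large $m$.

*The risk.* Condition also on which points were kept and on their bins, and assume (8). The variables $\nu_b\hat\pi_b$ are then independent binomials. The success probability in bin $b$ is a weighted average of $H(d(x))$ over that bin. By continuity it equals $H(f(\xi_b)-\bar y_l)$ for some $\xi_b\in[t_{b-1},t_b]$.

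Write $E'$ for the conditional expectation. Lemma 2 gives

$$|E'z_b-f(\xi_b)|\le CB/m .$$

Let $\eta$ be the discrete wavelet transform of $B^{-1/2}(z-E'z)$. Let $\zeta$ be the transform of the vector with entries $B^{-1/2}E'z_b-\langle f,\phi_{Jb}\rangle$. The empirical coefficients equal the true coefficients plus $\zeta+\eta$.

The Hölder condition, the compact support of $\phi$ and $\int\phi=1$ give

$$|B^{-1/2}f(b/B)-\langle f,\phi_{Jb}\rangle|\le CB^{-1/2-\beta}.$$

Since the transform is orthogonal,

$$\|\zeta\|^2\le\frac CB\sum_{b=0}^B|t_b-b/B|^{2\beta}+CB^{-2\beta}+\frac{CB^2}{m^2}. \tag{9}$$

Here $B^2\ge N$ and $B^2/m^2\le4\kappa^2/N$. By Lemma 1 and Jensen's inequality, the unconditional expectation of the right side of (9) is at most $CN^{-\beta}$.

By Lemma 2, (8) and orthogonality, the inner product of $\eta$ with any unit vector is conditionally sub-Gaussian with variance parameter $1000C_1/(\bar u^2m)$. Choose $\lambda=160\cdot1000\,C_1$. The unit sphere of $\mathbb R^L$ has a $1/2$-net with at most $5^L$ points. Thus, for each block $I$, including the block of father coefficients, the conditional probability that $\|\eta_I\|>\tau/2$ is at most

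$$5^Le^{-5L}\le m^{-3}.$$

There are at most $m$ blocks, so we may assume that $\|\eta_I\|\le\tau/2$ for all of them.

Truncation does not increase the loss when $\log m\ge M$. By (7), $\tau^2\le CL/N$. Lemma 3 and (4) now give

$$\|\hat f-f\|_2^2\le C\|\zeta\|^2+\frac{CL}N+C\sum_{j=j_0}^{J-1}\min\Big\{2^{-2j\alpha},\frac{2^j}N\Big\}+CB^{-2\alpha}.$$

The sum is $O(N^{-\beta})$, as is seen by splitting it at $2^j=N^{1/(2\alpha+1)}$. Also $L/N\le CN^{-\beta}$ and $B^{-2\alpha}\le N^{-\alpha}\le N^{-\beta}$. Taking expectations and using (9) proves the theorem. ∎

**Proof of theorem 1.** Increasing $n$ or $T$ can only decrease the minimax risk. If $m$ is below a fixed integer $m_0$, we can increase them until $m=m_0$, at which point $N$ is bounded by a constant. It therefore suffices to treat large $m$.

*The hypotheses.* Choose $a\in(0,1]$ and a smooth periodic function $f_0\in F^\alpha_{p,q}(M/2)$ such that

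- $f_0=0$ on $[0,1/2]$;
- $f_0=a$ on an interval of length $1/8$;
- $f_0=-a$ on another interval of length $1/8$.

Such a function exists for small $a$, because $\alpha<r$. Let $g\not\equiv0$ be smooth and supported in $(0,1)$, with $|g|\le1$ and $g(1-x)=-g(x)$. For a constant $c_0\in(0,1]$ to be chosen, put

$$K=\lceil N^{1/(2\alpha+1)}\rceil,\qquad\delta=c_0K^{-\alpha},\qquad v=4\sqrt\kappa/a .$$

For large $m$ we have $\delta v\le1/10$, and hence $\delta\le a/40$.

Let $I_k=[(k-1)/(2K),k/(2K))$ and $g_k(x)=g(2Kx-k+1)$. For $\omega\in\{-1,1\}^K$, define on $[0,1]$, and extend periodically,

$$g_\omega=\delta\sum_{k=1}^K\omega_kg_k,\qquad f_\omega=f_0+g_\omega .$$

By Taylor's formula and the vanishing moments, the level $j$ wavelet coefficients of $g_\omega$ are bounded by $C\delta2^{-j/2}\min\{1,(K2^{-j})^r\}$. Its Besov norm is therefore at most $C\delta K^\alpha$. Its Hölder constant of order $\beta$ is at most $C\delta K^\beta$. Thus $f_\omega\in F^\alpha_{p,q}(M)$ for small $c_0$. No constant $C$ in this proof depends on $c_0$.

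Since $g$ is antisymmetric, $\int_{I_k}\gamma(y-f_\omega(x))\,dx$ depends on neither $k$ nor $\omega$. It follows that the density of a response,

$$\rho(y)=\int_0^1\gamma(y-f_\omega(x))\,dx,$$

does not depend on $\omega$. Let $\mu_y$ be the conditional law of $x_i$ given $y_i=y$ under $f_\omega$, and put $S(y)=\mu_y([0,1/2))$. Then $\mu_y(I_k)=S(y)/K\le1/K$.

The two intervals on which $f_0=\pm a$ give $\rho(y)\ge\gamma(|y|-a)/8$. Hence

$$\rho(y)S(y)\le\tfrac12\gamma(y)e^{\delta|y|},\qquad S(y)\le7e^{-(a-\delta)|y|}. \tag{10}$$

Call an index $i$ *extreme* if $|y_i|>v$, and *ordinary* otherwise. Call it *used* if it appears in a question of the given procedure. The expected number of used indices is at most $2T$.

Comparisons make the design points conditionally dependent. The next lemma restores independence by giving the procedure more information.

**Lemma 4** *The procedure can be simulated, by a rule not depending on $\omega$, so that the following hold under each $f_\omega$.*

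*(i) An extreme point is disclosed exactly when it is first used. All other information about the design comes from probes of ordinary points that have been used.*

*(ii) At each stage, including the last, the $x_i$ are conditionally independent given everything seen. An undisclosed $x_i$ has conditional law $\mu_{y_i}(\,\cdot\mid A_i)$, where $A_i$ is the set of values consistent with the probes of $x_i$ so far.*

*(iii) The expected number of probes is at most $6T$.*

Proof: Disclose extreme points as in (i). A question involving only extreme points can then be answered at no cost. A probe of an ordinary point is asked as it stands. A comparison between an extreme point and an ordinary point is a probe of the ordinary one.

It remains to compare two ordinary points $x_i$ and $x_j$. Let $\mu^0_y$ have density proportional to $\gamma(y-f_0(x))$. Let $t$ be the smallest median of $\mu^0_{y_i}(\,\cdot\mid A_i)$, and ask whether $x_i<t$ and whether $x_j<t$. If the answers differ, the comparison is decided. Otherwise update $A_i$ and $A_j$ and repeat the round.

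Given the responses and the seed, the design points are independent with laws $\mu_{y_i}$. Each step observes a function of a single point, and both the point and the function are determined by the past. This conditions the law of that point and leaves the other factors unchanged. Induction gives (ii) at every finite stage.

The density of $\mu_y$ with respect to $\mu^0_y$ is proportional to $\exp(yg_\omega-g_\omega^2/2)$. For $|y|\le v$, the ratio of its maximum to its minimum is at most $\exp(2\delta v+\delta^2/2)\le2$. In each round, $x_i$ therefore falls on either side of $t$ with conditional probability at least $1/3$. By conditional independence, the two answers differ with probability at least $1/3$.

A comparison thus takes at most three rounds, or six probes, in conditional expectation. Summing over the questions proves (iii). In particular, the simulation stops almost surely, so (ii) also holds at its last stage. ∎

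Let $\mathcal F$ be generated by the responses, the seed and the full record of the simulation. The estimate $\hat f$ is $\mathcal F$-measurable. Let $P_\omega$ be the law on $\mathcal F$ under $f_\omega$, and let $\omega^k$ be $\omega$ with its $k$th sign reversed.

**Lemma 5** *For every $\omega$,*

$$\sum_{k=1}^K\mathrm{KL}(P_\omega,P_{\omega^k})\le C\delta^2N .$$

Proof: All expectations are under $f_\omega$. The likelihood ratio of the complete data under $f_{\omega^k}$ to that under $f_\omega$ is $\prod_i\lambda_{ik}$, where

$$\lambda_{ik}=\exp\{-2\delta\omega_ky_ig_k(x_i)\}.$$

Put $\Lambda_{ik}=E(\lambda_{ik}\mid\mathcal F)$. By Lemma 4(ii), $dP_{\omega^k}/dP_\omega=\prod_i\Lambda_{ik}$. Since $E\Lambda_{ik}=1$ and $-\log z\le1/z-1$,

$$\mathrm{KL}(P_\omega,P_{\omega^k})=\sum_iE\big(\Lambda_{ik}-1-\log\Lambda_{ik}\big)\le\sum_iE\,\frac{(\Lambda_{ik}-1)^2}{\Lambda_{ik}} .$$

If $i$ is never used, then $\Lambda_{ik}=1$, because $\rho$ does not depend on $\omega$. For the other indices put $\pi_{ik}=P(x_i\in I_k\mid\mathcal F)$. We have $\lambda_{ik}=1$ outside $I_k$, and $|\log\lambda_{ik}|\le2\delta|y_i|$ everywhere. Therefore

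$$|\Lambda_{ik}-1|\le2\delta|y_i|e^{2\delta|y_i|}\pi_{ik},\qquad\Lambda_{ik}\ge e^{-2\delta|y_i|}.$$

With $w(y)=y^2e^{6\delta|y|}$, this gives

$$\sum_k\mathrm{KL}(P_\omega,P_{\omega^k})\le4\delta^2\,E\sum_{i\text{ used}}w(y_i)\sum_k\pi_{ik}^2. \tag{11}$$

*Ordinary indices.* Here $w(y_i)\le2v^2$. Put $\ell_i=-\log_2\mu_{y_i}(A_i)$, where $A_i$ is the final set in Lemma 4. Since $\mu_{y_i}(I_k)\le1/K$,

$$\sum_k\pi_{ik}^2\le\max_k\pi_{ik}\le\min\Big\{1,\frac{2^{\ell_i}}K\Big\}\le\frac1K+\frac{\ell_i}{\log_2K}.$$

The last step uses the convexity of $2^\ell$ on $[0,\log_2K]$.

The sum of the $\ell_i$ over ordinary indices telescopes. It equals the sum, over all probes, of minus the binary logarithm of the conditional probability of the answer received. A yes/no answer has conditional entropy at most one bit, so Lemma 4(iii) gives $E\sum_i\ell_i\le6T$.

The ordinary indices therefore contribute at most

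$$2v^2\min\Big\{n,\ \frac{2T}K+\frac{6T}{\log_2K}\Big\}\le Cv^2m\le CN \tag{12}$$

to the expectation in (11). For the first inequality, use the term $n$ if $m=n$. Otherwise use (3) and $\log K\ge(\log m)/(2\alpha+1)$.

*Extreme indices.* A used extreme point is disclosed, so $\sum_k\pi_{ik}^2=\mathbf 1\{x_i<1/2\}$. Immediately before its disclosure, its conditional law is $\mu_{y_i}$. The contribution of these indices to the expectation in (11) is therefore

$$Z=E\sum_{i\text{ used}}\mathbf 1\{|y_i|>v\}\,w(y_i)S(y_i).$$

We bound $Z$ in two ways. Summing over all $n$ indices and using the first part of (10),

$$Z\le n\int_{|y|>v}y^2e^{7\delta|y|}\gamma(y)\,dy\le Cne^{-v^2/4}\le Cne^{-\kappa}. \tag{13}$$

Alternatively, the bound $2T$ on the expected number of used indices and the second part of (10) give

$$Z\le14T\sup_{|y|>v}y^2e^{-(a-7\delta)|y|}\le CTe^{-av/2}=CTe^{-2\sqrt\kappa}. \tag{14}$$

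If $\kappa=\log(en/m)$, then (13) gives $Z\le Cm$. Otherwise $\kappa=(\log\log m)^2$ and $m<n$, and (14) and (3) give $Z\le CT/(\log m)^2\le Cm$. Together with (11) and (12), this proves the lemma. ∎

We finish with Assouad's argument (see Tsybakov, 2009, Chapter 2). Since $\delta^2N\le c_0^2K$, we can fix $c_0$ so small that the sum in Lemma 5 is at most $K/2$. By Pinsker's and Jensen's inequalities, the average over $k$ and $\omega$ of the total variation distance between $P_\omega$ and $P_{\omega^k}$ is at most $1/2$.

Let $\hat\omega_k$ be the sign of $\langle\hat f,g_k\rangle$, with ties broken arbitrarily. Pairing $\omega$ with $\omega^k$ shows that the average over $k$ and $\omega$ of $P_\omega(\hat\omega_k\ne\omega_k)$ is at least $1/4$. Whenever $\hat\omega_k\ne\omega_k$,

$$\int_{I_k}(\hat f-f_\omega)^2\ge\delta^2\|g_k\|_2^2=\frac{\delta^2\|g\|_2^2}{2K}.$$

Summing over $k$ and averaging over $\omega$ gives

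$$\max_\omega E_{f_\omega}\|\hat f-f_\omega\|_2^2\ge\frac{\delta^2\|g\|_2^2}8\ge cN^{-\beta}.$$

This proves Theorem 1. ∎

**Proof of the corollaries.** By (2),

$$\frac mn\le\frac Nn\le\frac mn\log\frac{en}m .$$

Hence $N/n$ is bounded away from zero exactly when $m/n$ is. This holds exactly when $\liminf T_n/(n\log n)>0$, which proves Corollary 1.

If $T_n\asymp n$, then $m\asymp n/\log n$ and $\kappa\sim\log\log n$. Corollary 2 follows. ∎
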